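# How Many Fitness Values Determine the Federated Average? Tight Worst-Case Bounds for Continuous Fitness in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

In fitness-based Federated Learning, such as EvoFed, all clients score their updated models with the same continuous similarity measures, and the server uses only the averaged scores. We ask how many such values determine the average of $M$ models with $d$ parameters on every input. The values are exact real numbers, and each exchange may use new measures chosen from the earlier averages.

Suppose exchange $t$ carries $N_t$ values, with at most $d/2$ values in total. We prove that arbitrary accuracy is possible if $\prod_t(N_t+1)>3Md$ and impossible if $\prod_t(N_t+1)\le Md/4$. Hence $R\le\log_2(Md)$ exchanges need $\Theta(\min\{d,R(Md)^{1/R}\})$ values. With unlimited exchanges the answer is $\log_2(Md)\pm2$ when $\log_2(Md)\le d/2$, and it is exactly $d$ when $M\ge2^{d-1}$. A slightly weaker lower bound holds at constant error in the maximum norm. For one client, our results show that the scheme of Krieg, Novak and Ullrich is optimal up to one measurement. All bounds count real numbers rather than bits.

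## 1 Introduction

Federated Learning (FL) trains a shared model on data that remain with the clients. In FedAvg [2], each client updates the model locally and the server averages the results. Sending $d$ parameters per client is expensive, and quantization, sparsification and local computation have all been used to lower this cost.

EvoFed, proposed by Rahimi et al. [1], replaces the parameters by fitness values. Each client measures the squared distance from its updated model to $N$ members of a common population. The server averages these values, and every node reconstructs an update from the averages. The authors argue that far fewer than $d$ values can describe the update almost completely, and that their number need not grow with the number of clients.

In the worst case, one exchange of fewer than $d$ continuous values cannot do this, by the Borsuk–Ulam theorem. Several exchanges behave very differently. Krieg, Novak and Ullrich [8] showed that a single vector can be recovered to any accuracy from at most $\lceil\log_2(d+1)\rceil+1$ adaptively chosen continuous measurements. A redesigned fitness might therefore achieve both goals of EvoFed. We show that the first goal is attainable in exact arithmetic, but that the number of values must then grow with $M$ until it reaches $d$.

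**Contributions.** We study deterministic protocols with exact values, in which all clients apply the same continuous fitness functions. Let $n=\sum_tN_t$ and $\Pi=\prod_t(N_t+1)$.

- We give a protocol that reaches any accuracy when $\Pi>3Md$ (Theorem 1).
- We prove that this threshold is optimal up to an absolute constant when $n\le d/2$, for every number of exchanges (Theorem 2).
- We prove that the maximum-norm error is almost that of guessing when $d/n$ and $Md/((n+1)^3\Pi)$ exceed a large constant (Theorem 3).

The main new content is the dependence on $M$. Although the average has only $d$ coordinates, its threshold is, up to a constant, the threshold for recovering all $Md$ input coordinates.

## 2 Related Work

**Federated Learning.** FedKSeed [3] and DeComFL [4] also communicate scalars attached to shared perturbations. Bit complexity has been studied for distributed mean estimation [5, 6] and quadratic optimization [7]. Those lower bounds do not limit the number of exact real values, which is the quantity studied here.

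**Continuous Measurements.** The closest work is [8]. It treats one vector and leaves open whether logarithmically many measurements are necessary, and we know of no published answer. Our protocol adapts its plan of searching for a favourable family of cells and then identifying the cell. Abelson [9] counts real-valued messages under smoothness conditions that exclude such branching. Work on sum pooling [10–12] asks how many non-adaptive summed features determine a multiset. We allow adaptivity and ask only for the mean.

**Topology and Convexity.** Shifted grids go back to Kolmogorov and Ostrand [13]. Lemma 2 is the Lusternik–Schnirelmann argument for fibres of maps, as used by Gromov [14, 15]; see also [16]. Our one-client bound is a direct application of it. Lemma 7 is a version of Kane's quantitative form [18] of the Seymour–Zaslavsky theorem [17]. Lemma 8 expresses the $L_1$-rigidity of independent signs (compare [19]). We include proofs of all three. The new steps are the merging of level sets across clients (Lemmas 4 and 5) and the adaptive adversary based on Helly's theorem (Lemma 6 and Theorem 3).

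## 3 Fitness-Based Encoding of the Average

Client $j$ holds its updated model $x_j\in\Omega=[-1,1]^d$. The target is $\bar x=\frac1M\sum_jx_j$.

A *protocol* with *profile* $(N_1,\dots,N_R)$, where $N_t\ge1$, runs $R$ exchanges. In exchange $t$ it selects a continuous function $f_t:\Omega\to\mathbb R^{N_t}$, and the server broadcasts

$$F_t=\frac1M\sum_{j=1}^Mf_t(x_j).$$

The choice of $f_t$ may depend arbitrarily on $F_1,\dots,F_{t-1}$. The output $\hat x$ is an arbitrary function of $F_1,\dots,F_R$. The *error* is the supremum of $\|\hat x-\bar x\|_\infty$ over all inputs, so guessing $\hat x=0$ has error 1. One round of EvoFed, with equal batch sizes and a fixed seed, is a protocol with $R=1$.

We write

$$n=\sum_{t=1}^RN_t,\qquad \Pi_t=\prod_{t'\le t}(N_{t'}+1),\qquad \Pi=\Pi_R.$$

A profile is *sufficient* if, for every $\varepsilon>0$, some protocol with that profile has error at most $\varepsilon$. This notion does not depend on the norm.

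## 4 An Optimal Protocol

The protocol rounds each coordinate to a grid by a continuous staircase function. Coordinates near a step are not rounded to integers. The first $R-1$ exchanges find a shift of the grid for which few coordinates are near a step.

### 4.1 Initial Setup

Let $q=\Pi_{R-1}$ and $k=\lfloor Md/q\rfloor$, and assume $N_R\ge2k+1$. For a shift $\omega\in\{0,\dots,q-1\}$ and $u\in\mathbb R$, put $v=u/\varepsilon-\omega/q$ and define

$$\varphi_\omega(u)=\max\{0,\ \min\{1,\ 2-4q\operatorname{dist}(v,\mathbb Z)\}\}.$$

Let $\psi_\omega(u)=\lceil v\rceil$ when $\operatorname{dist}(v,\mathbb Z)\ge1/(4q)$, and interpolate linearly elsewhere. On vectors, $\psi_\omega$ acts coordinatewise.

All nodes share a population matrix $P\in\mathbb R^{N_R\times d}$ that is injective on the vectors with at most $k$ non-integer coordinates. Appendix A shows that a Gaussian matrix has this property almost surely.

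### 4.2 Fitness Evaluation and Aggregation

**Algorithm 1.**

1. Set $J=\{0,\dots,q-1\}$.
2. For $t=1,\dots,R-1$:
   - Split $J$ into equal parts $J_0,\dots,J_{N_t}$.
   - Client $j$ sends $\sum_{\omega\in J_l}\sum_{i=1}^d\varphi_\omega(x_{j,i})$ for $l=1,\dots,N_t$.
   - Replace $J$ by the first part whose averaged value is at most $d|J_l|/q$. If there is none, replace $J$ by $J_0$.
3. Now $J=\{\omega\}$. Client $j$ sends $P\psi_\omega(x_j)$.
4. Each node finds the vector $z$ with at most $k$ non-integer coordinates and $Pz=MF_R$. It outputs $\hat x=\varepsilon z/M$.

Step 3 is the encoding of EvoFed applied to the rounded model, because $4\langle p,y\rangle=\|y+p\|^2-\|y-p\|^2$ is the fitness difference of a mirrored pair.

### 4.3 Optimality Analysis

**Theorem 1.** *A profile is sufficient if $n\ge d$ or $N_R\ge2\lfloor Md/\Pi_{R-1}\rfloor+1$. The second condition holds whenever $\Pi>3Md$.*

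**Theorem 2.** *Let $n<d$.*

1. *If $\Pi\le d$, every protocol has error at least 1.*
2. *If $\Pi\le\max\{M,\ M(d-n)/2\}$, every protocol has error at least $M^{-1}(2d)^{-(d+2)^n}$. In particular, the profile is not sufficient.*

For one client, an exchange of $N$ values can divide the number of undetermined coordinates by $N+1$. With many clients, the adversary assigns different surviving coordinates to $N+1$ clients and from then on treats their sum as one client. This loses only $N$ coordinates, while dividing the number of clients by $N+1$.

The error bound in part 2 is very small, and its purpose is to locate the threshold. The next theorem gives up a factor of order $(n+1)^3$ in the threshold and obtains almost the largest possible error.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $C_\gamma n\le d$ and $C_\gamma(n+1)^3\Pi\le Md$, then every protocol has error at least $1-\gamma$.*

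The proofs are in the Supplementary Materials.

## 5 Results and Discussions

Let $n_R$ be the least $n$ among sufficient profiles with at most $R$ exchanges. Let $n_\infty$ be the least $n$ among all sufficient profiles.

**Corollary 4.**

1. *For $1\le R\le\log_2(Md)$, we have $n_R=\Theta(\min\{d,R(Md)^{1/R}\})$ with absolute constants.*
2. *If $\log_2(Md)\le d/2$, then $|n_\infty-\log_2(Md)|\le2$. If $M\ge2^{d-1}$, then $n_\infty=d$.*
3. *If $M=1$, then $\lceil\log_2(d+1)\rceil\le n_\infty\le\lceil\log_2(d+1)\rceil+1$.*
4. *Error below $1-\gamma$ requires*
$$n\ge\min\{d/C_\gamma,\ \log_2(Md)-3\log_2\log_2(2Md)-\log_2C_\gamma\}.$$
*With at most $R$ exchanges and $M\ge d^{R+2}$, it requires $n=\Omega_\gamma(d)$.*

Table 1 evaluates Theorems 1 and 2 at the size of the CIFAR-10 experiment in [1].

| Exchanges | Values necessary | Values sufficient |
|---|---|---|
| 1 | 2,300,000 | 2,300,000 |
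| 2 | 4,789 | 9,590 |
| 3 | 535 | 851 |
| Unlimited | 23 | 25 |

*Table 1: Exact real values for arbitrary accuracy, with $M=5$ and $d=2{,}300{,}000$. The middle rows use the profiles $(4795,4795)$ and $(283,283,285)$.*

**Consequences for Training.** For the losses $L_j(\theta)=\frac12\|\theta-x_j\|^2$, the global minimizer is $\bar x$. Consider a deterministic training method in which the clients run the same code and only averages are used. If its messages are continuous in $x_j$ given the broadcasts, the entire run is one protocol. The lower bounds then apply to its total traffic, even with local steps or client memory.

**Scope.** Algorithm 1 needs high precision in its last exchange and does not save bits. By a volume argument, error $\varepsilon$ always takes at least $d\log_2(1/\varepsilon)$ broadcast bits.

The lower bounds need both continuity and a guarantee on every input. With discontinuous rounding, one value suffices. One value also suffices with probability $1-\delta$ if the shift is drawn independently of the inputs from $q\ge Md/\delta$ choices. Our model corresponds to a seed that is fixed before the updates are chosen. We do not treat client-specific fitness functions.

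## 6 Conclusion

For exact, continuous and identical fitness functions, using at most $d/2$ values, the threshold for arbitrarily accurate worst-case averaging is $\prod_t(N_t+1)=\Theta(Md)$. Interaction can therefore reduce the number of values from $d$ to about $\log_2(Md)$, but no number below $d$ works for all $M$. It remains open whether the factor $(n+1)^3$ in Theorem 3 can be removed.

# Supplementary Materials

## A Proof of Theorem 1

If $n\ge d$, the clients send their coordinates. Otherwise we use Algorithm 1, whose fitness functions are all continuous.

**The population exists.** Take two vectors with at most $k$ non-integer coordinates each. Their difference lies in a subspace spanned by one integer vector and at most $2k$ coordinate vectors. There are countably many such subspaces, each of dimension at most $2k+1\le N_R$. A Gaussian matrix is almost surely injective on all of them.

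**The search succeeds.** Put $W(J)=\sum_{\omega\in J}\sum_{j,i}\varphi_\omega(x_{j,i})$. At any point, at most one $\varphi_\omega$ is positive. Hence

$$W(J)\le Md\,|J|/q$$

holds initially. Step 2 preserves this inequality, because if all measured parts violate it, then $J_0$ satisfies it. At the end, $W(\{\omega\})\le Md/q$.

**Decoding succeeds.** If $\psi_\omega(u)\notin\mathbb Z$, then $\varphi_\omega(u)=1$. Thus $z=\sum_j\psi_\omega(x_j)$ has at most $k$ non-integer coordinates, and step 4 recovers it. Moreover, $0\le\psi_\omega(u)-v\le1$, so $|\varepsilon\psi_\omega(u)-u|\le\varepsilon$. The error is therefore at most $\varepsilon$.

Finally, $\Pi>3Md$ gives $3k\le N_R$. Together with $N_R\ge1$, this implies $2k+1\le N_R$. ∎

## B Sets That Fill a Box

We use Čech cohomology $H^*$ of compact metric pairs with coefficients in $\mathbb Z_2$. Besides homotopy invariance and exactness, we need the following standard properties [20].

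- **Continuity.** A class that vanishes on the intersection of a downward directed family of compact pairs vanishes on some member.
- **Excision.** For compact $B,C$, restriction gives $H^*(B\cup C,B)\cong H^*(C,B\cap C)$.
- **Cup products.** For closed $B,C\subseteq Y$, there are natural products $H^*(Y,B)\otimes H^*(Y,C)\to H^*(Y,B\cup C)$.
- **Künneth formula.** A cross product of nonzero classes is nonzero.

For a block of $m$ clients, let $\sigma:\Omega^m\to\mathbb R^d$ be the sum of their vectors. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For compact $Y\subseteq\Omega^m$, a set $A\subseteq[d]$ and positive radii $r=(r_i)$, put

$$Y^A=\{y\in Y:\ |\sigma_i(y)|\ge r_i\text{ for some }i\in A\}.$$

The map $(\operatorname{clip}(\sigma_i/r_i))_{i\in A}$ sends $(Y,Y^A)$ to $([-1,1]^A,\partial[-1,1]^A)$. Let $\alpha_A\in H^{|A|}(Y,Y^A)$ be the pullback of the generator. Then $\alpha_{A\cup B}=\alpha_A\smile\alpha_B$ for disjoint $A,B$.

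We say that $Y$ **fills** $(A,r)$ if $\alpha_A\ne0$. A scalar $r$ means that all radii are equal. Every nonempty $Y$ fills $(\emptyset,r)$, and $\Omega$ fills $([d],1)$.

**Lemma 1.** *Suppose $Y$ fills $(A,r)$.*

*(a) Every compact superset of $Y$ fills $(A,r)$, and $Y$ fills $(A',r)$ for all $A'\subseteq A$.*

*(b) The image of $Y$ under $(\sigma_i)_{i\in A}$ contains $\prod_{i\in A}[-r_i,r_i]$.*

*(c) If $0<r'\le r$, then $Y'=\{y\in Y:|\sigma_i(y)|\le r_i'\text{ for all }i\in A\}$ fills $(A,r')$.*

*(d) Some connected component of $Y$ fills $(A,r)$.*

**Proof.** (a) This follows from naturality and the product formula.

(b) If a point of the open box is missed, radial projection from it deforms the clipped map into the boundary. Then $\alpha_A=0$, a contradiction. Compactness gives the closed box.

(c) Varying the radii gives a homotopy showing that the class for $r'$ restricts to the class for $r$. So $Y$ fills $(A,r')$. Excision identifies this class with the class of $Y'$.

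(d) Each component is the intersection of its clopen neighbourhoods. If $\alpha_A$ vanished on every component, continuity and compactness would give a finite clopen partition on whose parts it vanishes. Then $\alpha_A=0$. ∎

**Lemma 2.** *Let $Y$ fill $(S,r)$, let $G:Y\to\mathbb R^N$ be continuous, and let $A_0,\dots,A_N\subseteq S$ be pairwise disjoint. Then some level set of $G$ fills some $(A_l,r)$.*

**Proof.** Suppose not. By continuity, every point of $G(Y)$ has a closed neighbourhood on whose preimage all the classes $\alpha_{A_l}$ vanish. By compactness, they vanish on the preimage of every closed cube of side at most some $h>0$.

For $l=0,\dots,N$, let $K_l$ consist of the points $v\in\mathbb R^N$ with

$$\operatorname{dist}\Big(\frac{v_i}h-\frac l{N+1},\ \mathbb Z\Big)\ge\frac1{2(N+1)}\quad\text{for all }i.$$

Each coordinate excludes at most one $l$, so these sets cover $\mathbb R^N$. Each $K_l$ is a disjoint union of closed cubes of side below $h$, and finitely many of these cubes meet $G(Y)$.

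Thus $\alpha_{A_l}$ vanishes on $Z_l=G^{-1}(K_l)$. By exactness and excision, it lifts to $H^*(Y,Y^{A_l}\cup Z_l)$. The product of the lifts lies in $H^*(Y,Y)=0$. Hence $\alpha_{A_0\cup\dots\cup A_N}=0$, contrary to Lemma 1(a). ∎

**Lemma 3.** *Let $A_1,\dots,A_c$ be pairwise disjoint with union $A$, and let $r^1,\dots,r^c\in(0,\infty)^A$. Suppose that, for each $l$:*

- *$Y_l$ fills $(A_l,r^l)$;*
- *$|\sigma_i|\le r^l_i$ on $Y_l$ for all $i\in A$;*
- *$\sum_{l'\ne l}r_i^{l'}\le r_i^l/2$ for all $i\in A_l$.*

*Then $Z=Y_1\times\dots\times Y_c$ fills $(A,r^*)$, where $r_i^*=r_i^l/2$ for $i\in A_l$.*

**Proof.** Let $D\subseteq Z$ be the set where $|\sigma_i(y_l)|\ge r_i^l$ for some $l$ and some $i\in A_l$. For $\tau\in[0,1]$, consider the map whose coordinate $i\in A_l$ is

$$\operatorname{clip}\left(\frac{\sigma_i(y_l)+\tau\sum_{l'\ne l}\sigma_i(y_{l'})}{(1-\tau/2)\,r_i^l}\right).$$

By the hypotheses, it sends $D$ into $\partial[-1,1]^A$ for every $\tau$. At $\tau=0$, the pullback of the generator is the cross product of the classes of the $Y_l$, which is nonzero. At $\tau=1$, the pullback is the image in $H^*(Z,D)$ of the class of $Z$ for $(A,r^*)$. That class is therefore nonzero. ∎

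## C Proof of Theorem 2

Lemma 3 requires each factor to dominate the others on its own coordinates. The following combinatorial lemma selects scales for which this holds.

**Lemma 4.** *Let $|S|\le d$ and $N\ge0$. For each $a\in\mathbb Z_{\ge0}^S$, suppose every subset of $S$ is declared $a$-good or $a$-bad, subject to these rules.*

- *(G1) The empty set is $a$-good.*
- *(G2) There are no $N+1$ pairwise disjoint $a$-bad sets.*
- *(G3) If $E$ is $a$-bad, $a'\ge a$, and $a'=a$ on $E$, then $E$ is $a'$-bad.*

*Then there are pairwise disjoint sets $A_0,\dots,A_N$ of total size at least $|S|-N$, and vectors $a^0,\dots,a^N$ with entries below $(d+2)^N$, such that $A_l$ is $a^l$-good and*

$$a_i^l<a_i^{l'}\qquad\text{for all }i\in A_l,\ l'\ne l.\tag{1}$$

**Proof.** We use induction on $N$. For $N=0$, take $A_0=S$ and $a^0=0$.

Let $N\ge1$, identify $S$ with $[s]$, and put $H=(d+2)^{N-1}$. For $k=0,\dots,s$, define

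$$b_i^k=\begin{cases}k,&i\le k,\\(s-k)H,&i>k.\end{cases}$$

If $[s]$ is $b^s$-good, take $A_0=S$ and $a^0=b^s$. Take the other sets empty, with all entries of their vectors equal to $s+1$.

Otherwise, by (G1), there is $k\ge1$ such that $[k-1]$ is $b^{k-1}$-good and $[k]$ is $b^k$-bad. Set $A_0=[k-1]$ and $a^0=b^{k-1}$.

Call a subset of $\{k+1,\dots,s\}$ $u$-good if it is $(b^k+(0,u))$-good, where $u$ is indexed by $\{k+1,\dots,s\}$. By (G3), the set $[k]$ is bad for all these vectors. Hence the new system satisfies (G1)–(G3) with $N-1$ in place of $N$. Induction gives sets $A_1,\dots,A_N$ and vectors $u^l$ with entries below $H$. Put $a^l=b^k+(0,u^l)$.

The total size is at least $(k-1)+(s-k)-(N-1)=s-N$. For $i\in A_0$ and $l\ge1$, we have $a_i^0=k-1<k=a_i^l$. For $i\in A_l$ with $l\ge1$, we have $a_i^l<(s-k+1)H=a_i^0$. The remaining cases of (1) hold by induction. All entries are below $(d+2)H$. ∎

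**Lemma 5 (merging).** *Let $Y$ fill $(S,\rho)$, and let $G:Y\to\mathbb R^N$ be continuous, with $1\le N\le d$. Let $1\le c\le N+1$. There are compact sets $Y_1,\dots,Y_c\subseteq Y$, with $G$ constant on each, whose product fills $(S',\rho')$, where*

$$|S'|\ge\frac c{N+1}(|S|-N),\qquad\rho'=\rho\,(2d)^{-(d+2)^N}.$$

**Proof.** For $a\in\mathbb Z_{\ge0}^S$, put $r_i(a)=\rho(2d)^{-a_i}$. Let $Y[a]$ be the part of $Y$ where $|\sigma_i|\le r_i(a)$ for all $i\in S$. Call $A$ $a$-good if some level set of $G$ in $Y[a]$ fills $(A,r(a))$.

By Lemma 1(c), $Y[a]$ fills $(S,r(a))$. This gives (G1), and Lemma 2 gives (G2). Rule (G3) follows from $Y[a']\subseteq Y[a]$ and Lemma 1(a).

Apply Lemma 4, and keep the $c$ largest sets together with level sets that witness their goodness. By (1), for $i\in A_l$,

$$\sum_{l'\ne l}r_i(a^{l'})\le\frac N{2d}\,r_i(a^l)\le\frac12r_i(a^l).$$

So Lemma 3 applies, with $S'$ the union of the kept sets. The resulting radii are at least $\rho'$, and Lemma 1(c) and (a) reduce them to $\rho'$. ∎

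**Proof of part 1.** Start with $X_0=\Omega$. Suppose all inputs in $X_{t-1}^M$ give the same first $t-1$ averages, so that they determine the same $f_t$. Suppose also that $X_{t-1}$ fills $\lfloor d/\Pi_{t-1}\rfloor$ coordinates at radius 1.

Apply Lemma 2 to $N_t+1$ disjoint sets of $\lfloor d/\Pi_t\rfloor$ of these coordinates. This gives a level set $X_t\subseteq X_{t-1}$ of $f_t$ such that

$$X_t\text{ fills }\lfloor d/\Pi_t\rfloor\text{ coordinates at radius 1, and }F_1,\dots,F_t\text{ are constant on }X_t^M.\tag{2}$$

If $\Pi\le d$, Lemma 1(b) gives two points of $X_R$ on which some coordinate equals $1$ and $-1$. Placing all clients at either point gives the same output. Hence the error is at least 1. ∎

**Proof of part 2.** Define $m_0=1$ and

$$c_t=\min\{N_t+1,\ \lfloor M/m_{t-1}\rfloor\},\qquad m_t=c_tm_{t-1}.$$

Fix $M-m_R$ clients at the origin. We construct compact sets $Y_t\subseteq\Omega^{m_t}$ that fill $(S_t,\rho_t)$, such that $F_1,\dots,F_t$ are constant when the other clients range over $Y_t^{m_R/m_t}$.

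Start with $Y_0=\Omega$, $S_0=[d]$ and $\rho_0=1$. Given $Y_{t-1}$, the function $f_t$ is determined. Apply Lemma 5 with $c=c_t$, taking $G$ to be the sum of $f_t$ over the block. Let $Y_t\subseteq Y_{t-1}^{c_t}$ be the resulting product. The sum of $f_t$ over the new block is constant on $Y_t$, as required. The sizes $s_t=|S_t|$ satisfy

$$s_t\ge\frac{c_t}{N_t+1}(s_{t-1}-N_t).\tag{3}$$

We claim that $s_R\ge1$. If $c_t=N_t+1$ for all $t$, then $s_R\ge d-n\ge1$.

Otherwise, let $p$ be the first index with $c_p<N_p+1$. Then $\Pi>M$, so the hypothesis gives $\Pi\le M(d-n)/2$. Also $m_p>M/2$, and (3) gives $s_p\ge m_p(d-n)/\Pi_p$. For $t>p$ we have $c_t=1$, so (3) reads $s_t+1\ge(s_{t-1}+1)/(N_t+1)$. Therefore

$$s_R+1\ge\frac{\Pi_p}{\Pi}(s_p+1)>\frac{M(d-n)}{2\Pi}\ge1,$$

which proves the claim.

By Lemma 1(b), some $\sigma_i$ takes both values $\pm\rho_R$ on $Y_R$. The corresponding inputs give the same output, so the error is at least $\rho_R/M$. Finally, $\sum_t(d+2)^{N_t}\le(d+2)^n$ gives $\rho_R\ge(2d)^{-(d+2)^n}$. ∎

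## D Proof of Theorem 3

Let $X$ be compact and $f:X\to\mathbb R^k$ continuous, and put $C=\operatorname{conv}f(X)$. Call $y$ **$\delta$-deep** for $f$ if

$$y\in\delta f(x)+(1-\delta)C\qquad\text{for every }x\in X.$$

In words, $y$ stays consistent wherever a fraction $\delta$ of the mass is placed. For $k=0$, the unique point is 1-deep.

**Lemma 6.** *If $y$ is $\delta$-deep for $f$ and $G:X\to\mathbb R^N$ is continuous, then some $(y,y')$ is $\delta/(N+1)$-deep for $\tilde f=(f,G)$.*

**Proof.** Put $\tilde C=\operatorname{conv}\tilde f(X)$ and $\delta'=\delta/(N+1)$. The sets

$$K_x=\{y'\in\mathbb R^N:\ (y,y')\in\delta'\tilde f(x)+(1-\delta')\tilde C\}$$

are compact and convex. Given $x_0,\dots,x_N$, write $y=\delta f(x_l)+(1-\delta)c_l$ with $c_l\in C$, and lift each $c_l$ to $\tilde c_l\in\tilde C$. The point

$$\frac1{N+1}\sum_{l=0}^N\big(\delta\tilde f(x_l)+(1-\delta)\tilde c_l\big)$$

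has first block $y$, and its second block lies in every $K_{x_l}$. By Helly's theorem, all the sets $K_x$ have a common point. ∎

**Lemma 7.** *If $X$ is connected, $y$ is $\delta$-deep for $f:X\to\mathbb R^k$, and $M\ge k/\delta$, then $y=\frac1M\sum_jf(x_j)$ for some $x_1,\dots,x_M\in X$.*

**Proof.** By convexity, $y\in\delta a+(1-\delta)C$ for every $a\in C$. Thus $y+\delta(C-C)\subseteq C$, and hence

$$y+\tfrac kM(C-C)\subseteq C.\tag{4}$$

Fix $\xi>0$. Since $f(X)$ is compact and connected, it contains a $\xi$-dense sequence $a_0,\dots,a_L$ whose consecutive distances are at most $\xi$. Let $\Gamma:[0,L]\to C$ interpolate this sequence linearly, and put $D=\operatorname{conv}\{a_0,\dots,a_L\}$. Every point of $C$ is within $\xi$ of $D$.

Triangulate $D$ using only its vertices, and fix one index $l$ for each vertex. Barycentric coordinates give a probability vector $w(z)$ that is continuous in $z\in D$, has at most $k+1$ nonzero entries, and satisfies $\sum_lw_l(z)a_l=z$. Let $Q_z:(0,1)\to\{0,\dots,L\}$ be its quantile function, and define the continuous map

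$$T(z)=\frac1M\sum_{j=1}^M\Gamma\Big(M\int_{(j-1)/M}^{j/M}Q_z(u)\,du\Big).$$

We have $z=\int_0^1a_{Q_z(u)}\,du$, and $Q_z$ is constant on all but at most $k$ of the $M$ open intervals. Therefore $z-T(z)\in\frac kM(C-C)$. By (4), $y+z-T(z)\in C$.

By Brouwer's theorem, the map $z\mapsto\operatorname{proj}_D(y+z-T(z))$ has a fixed point. At that point, $\|y-T(z)\|_2\le\xi$. Every point of $\Gamma$ is within $\xi$ of $f(X)$, so $y$ is within $2\xi$ of an average of $M$ points of $f(X)$. These averages form a compact set, so letting $\xi\to0$ completes the proof. ∎

**Lemma 8.** *Let $K,n\ge1$ be integers, let $z$ be uniform on $\{\pm1\}^{Kn}$, and let $G:\{\pm1\}^{Kn}\to\mathbb R^n$. There are an index $i$ and a function $\phi$ with $|\phi|\le1$ such that*

$$\mathbb E\phi=0,\qquad\mathbb E[\phi G]=0,\qquad\mathbb E[\phi z_i]\ge1-\sqrt{2\ln(eK)/K}.$$

**Proof.** Let $V$ be the span of 1 and the coordinates of $G$. Let $h_i\in V$ be a best $L_1$-approximation of $z_i$. Then

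$$|z_i-h_i|\ge1-z_i\operatorname{clip}(h_i)=1-\frac12\int_{-1}^1z_i\operatorname{sgn}(h_i-u)\,du.$$

For almost every $u$, the vector $(\operatorname{sgn}(h_i(z)-u))_i$ is determined by the cell containing $G(z)$ in an arrangement of at most $Kn$ hyperplanes in $\mathbb R^n$. It therefore takes at most $\sum_{l\le n}\binom{Kn}l\le(eK)^n$ values. The maximal inequality for Rademacher sums gives

$$\mathbb E\sum_iz_i\operatorname{sgn}(h_i-u)\le\sqrt{2Kn\cdot n\ln(eK)}.$$

Averaging over $u$ and $i$, some $z_i$ has $L_1$-distance at least $1-\sqrt{2\ln(eK)/K}$ from $V$. By duality, this distance is the maximum of $\mathbb E[\phi z_i]$ over functions $\phi$ orthogonal to $V$ with $|\phi|\le1$. ∎

**Proof of Theorem 3.** Put $\eta=\gamma/2$. Choose an integer $K$ with $\sqrt{2\ln(eK)/K}\le\eta$, and set $C_\gamma=2K/\eta$. Then $Kn\le d$.

*First phase.* Let $p\in\{0,\dots,R\}$ be the largest index with $Kn\,\Pi_p\le d$. If $p=R$, part 1 of Theorem 2 applies. Otherwise $Kn(n+1)\Pi_p>d$, and the hypothesis gives

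$$M\ge\frac{2(n+1)}\eta\cdot\frac\Pi{\Pi_p}.\tag{5}$$

By (2) and Lemma 1, there is a compact connected set $X\subseteq X_p$ that projects onto $[-1,1]^S$, where $|S|=Kn$. All inputs in $X^M$ give the same first $p$ averages. For each $z\in\{\pm1\}^S$, choose $x(z)\in X$ with projection $z$. Expectations below are over uniform $z$.

*Second phase.* For $t=p+1,\dots,R$, the answers so far determine $f_t$. By Lemma 6, choose $y_t$ so that $(y_{p+1},\dots,y_t)$ is $(\Pi_p/\Pi_t)$-deep for $(f_{p+1},\dots,f_t)$ on $X$. Give the answer

$$F_t=(1-\eta)\,\mathbb Ef_t(x(z))+\eta y_t.$$

*Two consistent inputs.* Let $f=(f_{p+1},\dots,f_R)$. Apply Lemma 8 to $G(z)=f(x(z))$, padded with zeros, to obtain $i\in S$ and $\phi$. Append the $i$-th coordinate function to $f$, and call the result $\tilde f$. One more use of Lemma 6 extends $(y_{p+1},\dots,y_R)$ to a point $\tilde y$ that is $\Pi_p/(2\Pi)$-deep for $\tilde f$. Define

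$$w^\pm=(1-\eta)\,\mathbb E\big[(1\pm\phi(z))\,\tilde f(x(z))\big]+\eta\tilde y.$$

Since $1\pm\phi$ are probability densities, both points are $\eta\Pi_p/(2\Pi)$-deep. By (5) and Lemma 7, each is the average of $\tilde f$ over some $M$ points of $X$.

Because $\mathbb E[\phi G]=0$, both inputs have $f$-average $(F_{p+1},\dots,F_R)$. By induction on $t$, the protocol selects the same functions and receives the same answers on both. The $i$-th coordinates of their means differ by

$$2(1-\eta)\,\mathbb E[\phi z_i]\ge2(1-\eta)^2\ge2(1-\gamma).$$

So the error on one of them is at least $1-\gamma$. ∎

## E Proof of Corollary 4

By Theorem 2, a sufficient profile satisfies $n>d/2$ or $\Pi>Md/4$. Every profile has $\Pi\le2^n$. With at most $R$ exchanges, it also has $\Pi\le(1+n/R)^R$.

**Part 1.** For the upper bound, send $d$ values or take $N_t=\lfloor(3Md)^{1/R}\rfloor$ for all $t$. For the lower bound, put $u=(Md)^{1/R}\ge2$ and suppose $n\le d/2$. Then $n>R(4^{-1/R}u-1)$. This is at least $Ru/5$ if $R\ge4$, and at least $Ru/8$ if $u\ge8$. In the remaining case, $Ru<24\le24n$.

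**Parts 2 and 3.** By Theorem 1, $\lfloor\log_2(Md)\rfloor+2$ exchanges of one value suffice. If $\log_2(Md)\le d/2$, the dichotomy above gives $n_\infty>\log_2(Md)-2$. If $M\ge2^{d-1}$ and $n<d$, then $\Pi\le M$, so the profile is not sufficient. For $M=1$, part 1 of Theorem 2 forces $2^n\ge d+1$.

**Part 4.** By Theorem 3, either $n>d/C_\gamma$ or $C_\gamma(n+1)^3\Pi>Md$. For the first claim, we may assume $n\le\log_2(Md)$, and we use $\Pi\le2^n$ and $n+1\le\log_2(2Md)$. For the second, $\Pi\le(n+1)^R$ gives $C_\gamma(n+1)^{R+3}>d^{R+3}$. ∎
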